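\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\Hline}{\noalign{\hrule height 1.5pt}}

\begin{document}

\title{Triangle Finding and Listing in a Constant Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triangles of an $n$-node network can be listed in one round if messages have $\tilde O(n)$ bits. By a lower bound of Izumi and Le Gall, listing them in any constant number of rounds requires messages of $\Omega(n^{1/3})$ bits. The known algorithms that send only $\tilde O(n^{1/3})$ bits per link rely on expander decompositions, and they take a growing number of rounds even if long messages are allowed. We give a randomized algorithm that lists all triangles in six rounds with messages of $\tilde O(n^{1/3})$ bits. It uses neither expander decompositions nor expander routing. If the nodes know a bound $N$ on the size of balls of radius three, then $N^{1/3}\,\mathrm{polylog}(n)$ bits suffice. We also give a randomized two-round listing algorithm with messages of $\tilde O(n^{1/2})$ bits. Finally, for every constant $r$ and for identifiers from a range of size $n^3$, we prove that deciding in $r$ rounds whether a triangle exists requires messages of $\Omega(n^{1/r})$ bits. In this setting the two-round bandwidth of both triangle finding and triangle listing is therefore $\tilde\Theta(n^{1/2})$.
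\end{abstract}

%==============================================
\section{Introduction}
%==============================================
\paragraph{Background.}
A distributed graph algorithm is limited by how far information has to travel and by how much of it has to cross a single link. For triangles the first limitation seems to be absent: once every node has sent its list of neighbors to its neighbors, every triangle is known to its three nodes. The second limitation is real, and it is usually studied in the CONGEST model~\cite{Peleg00}, where a message has $O(\log n)$ bits.

Izumi and Le Gall~\cite{IL17} gave the first sublinear algorithms in this model, with $\tilde O(n^{2/3})$ rounds for finding a triangle and $\tilde O(n^{3/4})$ rounds for listing all triangles. (The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$.) They proved that listing takes $\Omega(n^{1/3}/\log n)$ rounds, sharpening a bound of Pandurangan et al.~\cite{PRS18}. They also showed that the two limitations interact. If each node must output the triangles that contain it, then $\Omega(n/\log n)$ rounds are necessary. To save bandwidth, their algorithm gives up some locality and hands triangles over to nodes that do not belong to them.

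Later algorithms gave up much more locality. Chang, Pettie and Zhang~\cite{CPZ19} reached $\tilde O(n^{1/2})$ rounds, and Chang and Saranurak~\cite{CS19} reached the optimal $\tilde O(n^{1/3})$ rounds; deterministic versions followed~\cite{CLV22,CHS24}. These algorithms decompose the network into expanders, build an all-to-all routing structure in each expander, and recurse on the remaining edges. A triangle may be output anywhere in its expander, and none of the three steps takes a constant number of rounds when long messages are allowed.

\paragraph{Rounds versus bandwidth.}
How much locality does the saving in bandwidth really cost? To make the question precise, we consider algorithms that run for $r$ rounds with messages of $B$ bits, and call $B$ the bandwidth. Such an algorithm can be executed in $O(r\ceil{B/\log n})$ rounds of the CONGEST model, so for constant $r$ the lower bound of~\cite{IL17} gives $B=\Omega(n^{1/3})$ for listing. For $r=1$ the answer is known: bandwidth linear in the maximum degree is needed even to decide whether there is a triangle~\cite{ACKL20,FGKO18}. To our knowledge, the optimal bandwidth was not known for any constant $r\ge 2$, either for finding or for listing.

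\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\Hline
Paper & Rounds & Bandwidth (bits) & Problem\\ \Hline
Exchange of neighbor lists & $1$ & $O(n\log n)$ & Listing\\ \hline
Izumi and Le Gall~\cite{IL17} & $O(\log n)$ & $\tilde O(n^{3/4})$ & Listing\\ \hline
Chang and Saranurak~\cite{CS19} & not constant & $\tilde O(n^{1/3})$ in total & Listing\\ \hline
This paper (Theorem~\ref{th:six}) & $6$ & $O(n^{1/3}\log^5 n)$ & Listing\\ \hline
This paper (Theorem~\ref{th:two}) & $2$ & $O(n^{1/2}\log^2 n)$ & Listing\\ \Hline
Fischer et al.~\cite{FGKO18} & $1$ & $\Omega(n)$ & Detection\\ \hline
Izumi and Le Gall~\cite{IL17} & constant & $\Omega(n^{1/3})$ & Listing\\ \hline
Implicit in Danieli and Waizer~\cite{DW26} & constant $r$ & $n^{\Omega(1/r)}$ & Detection\\ \hline
This paper (Theorem~\ref{th:LB}) & constant $r$ & $\Omega(n^{1/r})$ & Detection\\ \Hline
\end{tabular}
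\caption{Rounds and bandwidth of randomized algorithms on $n$-node networks. Lower bounds for detection apply to finding and listing as well. The last line assumes identifiers from a range of size $n^3$.}
\label{table}
\end{table}

\paragraph{Technical contribution.}
Table~\ref{table} compares our bounds with earlier ones. The main result (Theorem~\ref{th:six}) is a randomized algorithm that lists all triangles in six rounds with bandwidth $\tilde O(n^{1/3})$. The lower bound of Izumi and Le Gall can thus be met, up to a polylogarithmic factor, by an algorithm in which the behavior of each node depends only on a neighborhood of constant radius. Each triangle is output within distance two of one of its nodes. The analysis uses only counting and Chernoff bounds.

The cost of the algorithm is local too. Let $N_k$ be the largest size of a ball of radius $k$ in the network. If the nodes know $N_3$, the bandwidth is $\tilde O(N_3^{1/3})$, which gives $\tilde O(N_3^{1/3})$ rounds in the CONGEST model. Since $N_3$ is at most $n$ and at most $O(\Delta^3)$, where $\Delta$ is the maximum degree, this one bound contains both $\tilde O(n^{1/3})$~\cite{CS19} and $\tilde O(\Delta)$ (see~\cite{HPZZ21} for the sharp form of the latter). It can be polynomially smaller than both. For example, take a $k$-regular graph, replace its nodes by cliques of size $k$ and its edges by complete bipartite graphs, and let $k=n^{1/10}$. Then $\Delta\approx n^{1/5}$, while $N_3^{1/3}\le n^{2/15}$.

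For two rounds we obtain matching bounds for finding as well as for listing. Theorem~\ref{th:two} gives a randomized two-round listing algorithm with bandwidth $\tilde O(n^{1/2})$, or $\tilde O(N_2^{1/2})$ if $N_2$ is known. Theorem~\ref{th:LB} shows that for every constant $r$, with identifiers from a range of size $n^3$, deciding in $r$ rounds whether there is a triangle requires bandwidth $\Omega(n^{1/r})$. The hard instances have maximum degree $\Theta(n^{1/r})$. On them, no $r$-round algorithm beats the exchange of neighbor lists by more than a logarithmic factor. In particular, the exponents in $N_2^{1/2}$ and $N_3^{1/3}$ cannot be lowered by any constant-round algorithm, even for finding.

The optimal bandwidth for listing is thus $\tilde\Theta(n)$ for one round, $\tilde\Theta(n^{1/2})$ for two rounds, and $\tilde\Theta(n^{1/3})$ for every constant $r\ge 6$. For $r\in\{3,4,5\}$ we only know that the exponent lies between $1/3$ and $1/2$, except that shared randomness settles the case $r=5$. The complexity of triangle finding in the CONGEST model remains open.

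\paragraph{Other related works.}
Assadi and Sundaresan~\cite{AS25} proved the first multi-round lower bound for triangle detection in the CONGEST model, $\Omega(\log\log n)$ rounds, and Danieli and Waizer~\cite{DW26} recently raised it to $\Omega(\log n/\log\log n)$. A polynomial bound would imply new circuit lower bounds~\cite{EFFKO22}. The work of Danieli and Waizer is the closest to our Theorem~\ref{th:LB}. The hard instance (a triangle surrounded by $d$-regular trees), the entropy argument of Lemma~\ref{lem:info}, and the way of bounding a statistical distance by a sum of local terms all appear in their paper. Their proof conditions on up to $\sqrt d$ edges at each node, and so needs $d$ to exceed $(rB)^2$. It therefore cannot give more than $B=\Omega(n^{1/(2r)})$. We replace the conditioning by a hybrid argument that runs around the triangle and needs $d$ to be only linear in $B$. The price is a factor exponential in $r$, so their bound remains the stronger one for large $r$.

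Our algorithms also use earlier ideas. Assigning triangles to nodes according to the colors of their vertices goes back to Dolev et al.~\cite{DLP12}, and random colorings were used for this purpose in~\cite{PRS18,CPZ19}. From~\cite{IL17} we take hash functions chosen by the receiver of a message, the comparison of the neighbors of a node through samples of their neighborhoods, and the repeated removal of a good half of a set of nodes. The alternative between overlap and growth in Section~\ref{sub:six} is in the spirit of ball growing~\cite{Awerbuch85}. Optimal algorithms for larger cliques~\cite{CCLL21} still rely on expander decompositions. We refer to~\cite{CH22} for a survey of distributed subgraph finding.

%==============================================
\section{Preliminaries}\label{sec:prelim}
%==============================================
\paragraph{Graph-theoretic notations.}
The network is a simple undirected graph $G=(V,E)$ with $n\ge 3$ nodes. A node $v$ has neighborhood $\Nb(v)$ and degree $d_v=|\Nb(v)|$. As above, $N_k$ is the maximum over $v$ of the number of nodes at distance at most $k$ from $v$. We write $[q]=\{1,\dots,q\}$ and $(z)_+=\max\{z,0\}$.

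\paragraph{Communication model.}
Nodes have distinct identifiers from a set $\Ii$ of size $\mathrm{poly}(n)$. At the start a node knows $n$, its identifier and the identifiers of its neighbors. It has private random bits, and local computation is free. In each synchronous round every node may send a different message to each neighbor. An algorithm has \emph{bandwidth} $B$ if no message exceeds $B$ bits. A \emph{word} consists of $O(\log n)$ bits, enough for a constant number of identifiers.

\paragraph{Triangle detection, finding and listing.}
In finding and in listing, nodes output triples, and a triple that is not a triangle may never be output. \emph{Listing} succeeds if every triangle is output by some node. \emph{Finding} succeeds if some triangle is output or there is none. In \emph{detection} every node answers yes or no, and the run succeeds if there is a yes exactly when $G$ has a triangle; here errors in both directions are allowed. Listing solves finding, and finding solves detection.

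In our algorithms each node finally outputs all triangles formed by the edges it knows, namely its own edges and those it has received. Only true edges are ever sent, so no wrong triple is output.

\paragraph{Hash functions and concentration.}
A random function $h\colon\Ii\to[M]$ is \emph{pairwise independent} if $(h(u),h(v))$ is uniform in $[M]^2$ for all $u\neq v$. When $M\le\mathrm{poly}(n)$ is a power of two, there is such a function whose description fits in a word~\cite{WC81}. We use the Chernoff bounds in the following form.

\begin{fact}\label{fact:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,M]$. Then $\Pr[X\ge 2\mu]\le e^{-\mu/(3M)}$ for every $\mu\ge\Ex[X]$, and $\Pr[X\le \Ex[X]/2]\le e^{-\Ex[X]/(8M)}$.
\end{fact}

%==============================================
\section{Upper Bounds}\label{sec:UB}
%==============================================
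Our two algorithmic results are as follows. The choice $N=n$ is always allowed in both.

\begin{theorem}\label{th:six}
Suppose that the nodes know a number $N$ with $N_3\le N\le n$. Triangle listing can be solved, with success probability at least $1-1/n$, in six rounds with bandwidth $O(N^{1/3}\log^5 n)$.
\end{theorem}

\begin{theorem}\label{th:two}
Suppose that the nodes know a number $N$ with $N_2\le N\le n$. Triangle listing can be solved, with success probability at least $1-1/n$, in two rounds with bandwidth $O(N^{1/2}\log^2 n)$.
\end{theorem}

It is enough to catch each triangle with constant probability, which is what the next two propositions do. We treat the two-round case first, since it shows the basic idea in its simplest form.

\begin{proposition}\label{prop:two}
Given $N$ with $N_2\le N\le n$, there is a two-round algorithm $\Aa_1$ with bandwidth $O(N^{1/2}\log n)$ that outputs any fixed triangle of $G$ with probability at least $1/16$.
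\end{proposition}

\begin{proposition}\label{prop:six}
Given $N$ with $N_3\le N\le n$, there is a six-round algorithm $\Aa_2$ with bandwidth $O(N^{1/3}\log^4 n)$ such that any fixed triangle of $G$ is output, with probability at least $1/3$, by a node within distance two of the triangle.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{th:six} and~\ref{th:two}]
Run $\ceil{64\ln n}$ independent copies of $\Aa_2$, respectively $\Aa_1$, during the same rounds. This multiplies the bandwidth by $O(\log n)$. A fixed triangle is missed by all copies with probability at most $n^{-4}$, and there are fewer than $n^3$ triangles.
\end{proof}

%==============================================
\subsection{Listing in two rounds: Proof of Proposition~\ref{prop:two}}\label{sub:two}
%==============================================
Consider a triangle $\{a,b,c\}$. A neighbor $x$ of $a$ can get the edges $\{a,b\}$ and $\{a,c\}$ from $a$, so the difficulty is to bring it the edge $\{b,c\}$. If $\Nb(a)$ overlaps the neighborhoods of many other neighbors of $b$, then $b$ can send this edge along random paths of length two. If not, then $a$ contributes many new nodes to the ball of radius two around $b$. There are few neighbors of the second kind, and $b$ can announce all of them.

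Let $q$ be the least power of two with $q^2\ge N$, so that all degrees are at most $q^2$. Call a node \emph{active} if its degree is at least $q$. For an active node $y$ put $k_y=\ceil{q^3/d_y}$. Then $k_y\le q^2$ and
\begin{equation}\label{eq:k}
q/d_y\;\le\; k_y/q^2\;\le\; 2q/d_y .
\end{equation}
Each active node $b$ sorts its neighbors of degree at least $d_b$ by nondecreasing degree, breaking ties by identifier. We write $y\prec_b a$ if $y$ comes before $a$ in this list. Algorithm $\Aa_1$ is given in Figure~\ref{fig:two}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{itemize}
\item[1.] First round.
\begin{itemize}
\item[1.1] Each node $x$ independently picks pairwise independent functions $h_x\colon\Ii\to[q^2]$ and $g_x\colon\Ii\to[q]$, and sends them and $d_x$ to its neighbors. If $x$ is not active, it also sends $\Nb(x)$.
\item[1.2] Each active node $y$ sends to each neighbor $b$ a uniformly random $q$-element subset $Z_{y\to b}$ of $\Nb(y)$, chosen independently for each $b$.
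\end{itemize}
\item[2.] Second round.
\begin{itemize}
\item[2.1] Each active node $b$ calls a neighbor $a$ with $d_a\ge d_b$ \emph{exceptional} if at least $q/2$ elements of $Z_{a\to b}$ lie outside $\bigcup_{y\prec_b a}Z_{y\to b}$. It sends the set of its exceptional neighbors to all its neighbors.
\item[2.2] Each active node $y$ collects the following edges for each neighbor $x$:
\begin{itemize}
\item the edges $\{y,c\}$ with $g_x(c)=1$;
\item for each active $b\in\Nb(y)$ with $h_x(b)\le k_y$, the edge $\{y,b\}$ and the edges $\{b,c\}$ with $c\in Z_{b\to y}$ and $g_x(c)=1$.
\end{itemize}
It sends them to $x$ if there are at most $44q$ of them.
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{The two-round algorithm $\Aa_1$.}\label{fig:two}
\end{figure}

Each exceptional neighbor of $b$ adds at least $q/2$ new elements to a union that is contained in the ball of radius two around $b$. Hence $b$ has at most $2N/q\le 2q$ exceptional neighbors, and all messages have $O(q)$ words.

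A triangle with an inactive node is known to its other nodes after Step~1.1. So let $\{a,b,c\}$ be a triangle of active nodes, named so that $d_a\ge d_b$. For $x\in\Nb(a)$ define
\[
Y_x=\{y\in\Nb(x) : y\prec_b a\},\qquad \pi_x=1-\prod_{y\in Y_x}\Big(1-\frac{q}{d_y}\Big).
\]
Thus $\pi_x$ is the probability that $x\in\bigcup_{y\prec_b a}Z_{y\to b}$. Let $\pi$ be the average of $\pi_x$ over $x\in\Nb(a)$.

Suppose first that $\pi\le 1/4$. The set $Z_{a\to b}$ is independent of this union, so the expected size of their intersection is $q\pi\le q/4$. By Markov's inequality, $a$ is an exceptional neighbor of $b$ with probability at least $1/2$. In that case $c$ learns the edge $\{a,b\}$ at Step~2.1 and outputs the triangle.

Suppose now that $\pi>1/4$. Let $W$ be the set of nodes $x\in\Nb(a)$ such that $c\in Z_{b\to y}$ for some $y\in Y_x$. Every $y\in Y_x$ satisfies $d_b\le d_y\le d_a$. Therefore $\Pr[x\in W]=1-(1-q/d_b)^{|Y_x|}\ge\pi_x$, and $\Ex[|W|]\ge d_a/4$.

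Fix all the samples of Step~1.2, a node $x\in W$, and a node $y\in Y_x$ with $c\in Z_{b\to y}$. By~\eqref{eq:k}, the event that $h_x(b)\le k_a$ and $g_x(c)=1$ has probability at least $1/d_a$. Condition on this event. Then $a$ collects $\{a,b\}$ and $\{a,c\}$ for $x$, and $y$ collects $\{b,c\}$ for $x$ because $k_y\ge k_a$. By pairwise independence, the independence of $h_x$ and $g_x$, and~\eqref{eq:k}, each of these two collections has conditional expected size at most
\[
(1+q)+(1+2q)(1+2)\le 11q .
\]
By Markov's inequality, both are sent with probability at least $1/2$. So $x$ outputs the triangle with probability at least $1/(2d_a)$. For fixed samples this depends only on $(h_x,g_x)$, and these pairs are independent for different $x$. The triangle is therefore output with probability at least
\[
\Ex\big[1-e^{-|W|/(2d_a)}\big]\;\ge\;\frac{\Ex[|W|]}{4d_a}\;\ge\;\frac1{16},
\]
where we used $1-e^{-z}\ge z/2$ for $z\in[0,1]$. This proves Proposition~\ref{prop:two}.

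%==============================================
\subsection{Listing in six rounds: Proof of Proposition~\ref{prop:six}}\label{sub:six}
%==============================================
Let $L=\ceil{c_0\ln n}$ for a sufficiently large constant $c_0$, and let
\[
q=\max\big\{L,\ \lceil (NL)^{1/3}\rceil\big\},
\qquad\text{so that}\qquad q\ge L,\quad q^3\ge NL,\quad q=O(N^{1/3}\log n).
\]
Every application of Fact~\ref{fact:chernoff} below fails with probability $e^{-\Omega(L)}$, and there are polynomially many of them. We say that a statement holds \emph{with high probability} if it holds, simultaneously for all nodes and indices concerned, with probability at least $1-n^{-10}$. If one of these statements fails, a node may be unable to carry out a step, or may have a message that exceeds the bandwidth. It then omits that step or message.

\paragraph{Key definition and outline of our approach.}
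A \emph{table} of a node $a$ consists of a set $S_a\subseteq\Nb(a)$ with $|S_a|\ge qL$ and a map $w_a\colon[q]^2\to V$. We call $w_a(i,j)$ the \emph{worker} of $a$ for the cell $(i,j)$. Given two random colorings $\rho,\gamma\colon V\to[q]$, this worker is in charge of the triangles $\{a,b,c\}$ with $b,c\in S_a$, $\rho(b)=i$ and $\gamma(c)=j$. As before, $a$ can supply two of the edges, and the third must come from $b$.

Node $b$ cannot send all its edges through each of its neighbors. But if a fraction of about $1/q$ of its neighbors have the \emph{same} worker for the cell $(\rho(b),j)$, it can spread its edges of color $j$ over these neighbors, a constant number to each. To see whether this is the case, $b$ needs only one row of each table, that is, $q$ words per link.

We first try tables in which the workers of a node are its neighbors. If $b$ finds too little sharing, then it has seen about $q$ different workers in each of $q$ columns. These are about $q^2$ different nodes within distance two, which is just enough for $b$ to fill a second table with essentially one cell per worker. Each node accepts only a few random cells of second tables. A ball of radius three then contains only about $N/q^2\le q$ possible workers for each cell, and so with the second tables sharing is forced.

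Sharing holds only for most neighbors of $b$, and the argument has to be repeated $O(\log n)$ times on the remaining ones. The number of rounds stays constant because these repetitions are internal to $b$: no other node has to wait for their outcome.

\paragraph{The delegation procedure.}
Procedure $\Dd$, shown in Figure~\ref{fig:D}, has the following input. The nodes of a set $A\subseteq V$ hold tables. Every node $b$ holds a set $U_b\subseteq\Nb(b)$ such that $b\in S_a$ for all $a\in U_b\cap A$. The colorings $\rho$ and $\gamma$ are uniformly random, independent of each other and of the input, and each node knows the colors of its neighbors.

\begin{definition}\label{def:good}
Let $b\in V$, $U\subseteq U_b$ and $j\in[q]$. Partition the nodes $a\in U\cap A$ into \emph{$j$-classes} according to the value of $w_a(\rho(b),j)$. A class is \emph{heavy} if it has at least $|U|/(8q)$ elements. A node $a\in U\cap A$ is \emph{good} for $(b,U)$ if its $j$-class is heavy for at least $q/2$ values of $j$.
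\end{definition}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{itemize}
\item[1.] Each $a\in A$ sends to each $b\in S_a$ the list $w_a(\rho(b),1),\dots,w_a(\rho(b),q)$.
\item[2.] Each node $b$ sets $U\gets U_b$ and runs the following loop locally. While $|U|\ge qL$:
\begin{itemize}
\item[2.1] If fewer than $|U|/2$ nodes are good for $(b,U)$, then $b$ is \emph{stuck} and leaves the loop.
\item[2.2] For each $j\in[q]$ and each heavy $j$-class $C$, node $b$ distributes the edges $\{b,c\}$ with $c\in U$ and $\gamma(c)=j$ evenly among the members of $C$, tagged with $j$.
\item[2.3] The nodes that are good for $(b,U)$ are removed from $U$.
\end{itemize}
Then, in a single round, $b$ sends to each neighbor all the edges assigned to it. If $b$ is not stuck, it also sends the final set $U$ to all its neighbors.
\item[3.] For each cell $(i,j)$, each $a\in A$ sends to $w_a(i,j)$ a \emph{parcel} that contains
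\begin{itemize}
\item the edges $\{a,x\}$ with $x\in S_a$ such that $\rho(x)=i$ or $\gamma(x)=j$, and
\item the edges with tag $j$ received at Step 2 from nodes $b$ with $\rho(b)=i$.
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{Procedure $\Dd$. The routes of the parcels are specified separately for each call.}\label{fig:D}
\end{figure}

The successive sets $U$ at a node, and whether the node is stuck, are determined by the input and $\rho$. They do not depend on $\gamma$.

\begin{lemma}\label{lem:size}
With high probability, every message of Step 2 has $O(q\log n)$ words, and every parcel of a node $a$ has $O(|S_a|\log n/q)$ words.
\end{lemma}
\begin{proof}
Each set $U$ used at Step~2.2 has at least $qL$ elements and is independent of $\gamma$. By Fact~\ref{fact:chernoff}, it has at most $2|U|/q$ elements of each $\gamma$-color. A member of a heavy $j$-class is thus assigned at most $16$ edges with tag $j$ in one iteration. Each iteration at least halves $U$, so a neighbor of $b$ is assigned at most $16\log_2 n$ edges with each tag. The final set, if it is sent, has fewer than $qL$ elements. This proves the first claim.

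In the same way, $S_a$ has at most $2|S_a|/q$ elements of each $\rho$-color and of each $\gamma$-color. All nodes that assign edges to $a$ lie in $S_a$. So a parcel has at most $4|S_a|/q+(2|S_a|/q)\cdot 16\log_2 n$ edges.
\end{proof}

\begin{lemma}\label{lem:catch}
Fix the input and $\rho$, and assume that all messages and parcels are delivered. Let $\{a,b,c\}$ be a triangle with $a,c\in U_b$, such that $c\in S_a$ if $a\in A$, and $a\in S_c$ if $c\in A$. Then either $b$ is stuck and its final set contains both $a$ and $c$, or with probability at least $1/2$ over $\gamma$ the triangle is output by $a$ or by a worker of $a$ or $c$.
\end{lemma}
\begin{proof}
Suppose that both $a$ and $c$ are in the final set of $b$. If $b$ is not stuck, then $a$ receives this set and outputs the triangle.

Otherwise, consider the first iteration that removes one of them, say $a$, and let $U$ be the set at its start. Then $c\in U$ and $a$ is good for $(b,U)$. The color $j=\gamma(c)$ is uniform, so with probability at least $1/2$ the $j$-class of $a$ is heavy. In this case $b$ sends $\{b,c\}$ to a member $a'$ of this class, which forwards it to $w_{a'}(\rho(b),j)=w_a(\rho(b),j)$. The same worker receives $\{a,b\}$ and $\{a,c\}$ from $a$.
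\end{proof}

\paragraph{Further definitions and full description of Algorithm $\Aa_2$.}
The algorithm calls $\Dd$ twice, with independent pairs of colorings $(\rho_1,\gamma_1)$ and $(\rho_2,\gamma_2)$. Each node $v$ picks its own four colors. It also picks a uniform \emph{label} $\lambda(v)\in[q]$ and a list $K(v)$ of $L$ uniform cells from $[q]^2$. All these choices are independent.

A node $u$ is \emph{small} if $d_u<qL$, \emph{medium} if $qL\le d_u\le q^2$, and \emph{large} if $d_u>q^2$. Put $\Nb_j(u)=\{v\in\Nb(u):\lambda(v)=j\}$. With high probability,
\begin{equation}\label{eq:labels}
|\Nb_j(u)|\ge d_u/(2q)\qquad\text{for all $j$ and all nodes $u$ that are not small.}
\end{equation}

In the \emph{first call}, $A$ is the set of medium nodes, and $U_b$ is the set of neighbors of $b$ that are not small. A medium node $u$ takes $S_u=\Nb(u)$ and fills column $j$ of its table by cycling through $\Nb_j(u)$. By~\eqref{eq:labels}, each neighbor of $u$ occupies at most $\ceil{2q^2/d_u}\le 3q^2/d_u$ cells. Parcels go over the direct link, and by Lemma~\ref{lem:size} this takes $O(q\log n)$ words per link.

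At Step~1 of this call, a medium node $u$ sends a list of $q$ nodes to each neighbor $b$. We denote its entries by $f_{u,b}(1),\dots,f_{u,b}(q)$. A large node $u$ has no table, but it also sends a list to each neighbor $b$: it draws $f_{u,b}(j)$ uniformly from $\Nb_j(u)$, independently for all $b$ and $j$. The first call ignores the lists of large nodes. In both kinds of lists the $j$-th entry has label $j$, and each entry $v$ is accompanied by $K(v)$.

Now let $b$ be stuck in the first call, and let $R_b$ be its final set, so that $|R_b|\ge qL$. A \emph{slot} of $b$ is a pair $(u,j)\in R_b\times[q]$ such that either $u$ is large, or $u$ is medium and its $j$-class for $(b,R_b)$ is not heavy. The \emph{endpoint} of the slot is $v=f_{u,b}(j)$, and we regard the slot as the walk $b,u,v$. Let $\sigma_b(v)$ be the number of slots of $b$ with endpoint $v$.

\begin{lemma}\label{lem:slots}
With high probability, the following statements hold.
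\begin{itemize}
\item[(a)] Every stuck node $b$ has at least $q|R_b|/4$ slots.
\item[(b)] $\sigma_b(v)\le 5|R_b|/q$ for every stuck node $b$ and every $v$.
\item[(c)] Each directed edge is the first edge of at most $q$ slots and the second edge of at most $6q$ slots. The former have different endpoints, and the latter belong to different nodes.
\end{itemize}
\end{lemma}
\begin{proof}
(a) More than half of the nodes of $R_b$ are not good. Such a node gives $q$ slots if it is large, and more than $q/2$ slots if it is medium.

(b) All slots $(u,j)$ with endpoint $v$ have $j=\lambda(v)$. Those with $u$ medium come from a single class that is not heavy, so there are fewer than $|R_b|/(8q)$ of them. For large $u$, we have $f_{u,b}(j)=v$ with probability at most $2q/d_u\le 2/q$ by~\eqref{eq:labels}. Given the labels, these events are independent of each other and of $R_b$. By Fact~\ref{fact:chernoff} with $\mu=2|R_b|/q\ge L$, at most $4|R_b|/q$ of them occur.

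(c) The slots with first edge $(b,u)$ have different values of $j$, and hence different endpoints. For the same reason, a node $b$ has at most one slot with second edge $(u,v)$, and it has one only if $v$ occurs in the list $f_{u,b}$. If $u$ is medium, then $v$ occurs in at most $3q^2/d_u$ rows of its table, and with high probability each row is sent to at most $2d_u/q$ nodes. This gives at most $6q$ lists. If $u$ is large, the expected number of lists that contain $v$ is at most $d_u\cdot 2q/d_u=2q$, so with high probability there are at most $4q$.
\end{proof}

A stuck node $b$ builds its second table as follows. It calls $v$ a \emph{candidate} if $\sigma_b(v)\ge q|R_b|/(8N)$, and it \emph{recruits} each candidate independently with probability
\[
p_b(v)=\frac{q\,\sigma_b(v)}{5|R_b|}.
\]
The slots of $b$ have at most $N$ different endpoints, so at most $q|R_b|/8$ slots end at nodes that are not candidates. Lemma~\ref{lem:slots} and the inequality $q^3\ge NL$ therefore give, for all candidates $v$,
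\begin{equation}\label{eq:p}
\frac{L}{40q}\le\frac{q^2}{40N}\le p_b(v)\le 1,
\qquad\text{and}\qquad
\sum_{\text{candidates }v}p_b(v)\ge\frac{q^2}{40}.
\end{equation}
The second table has $S_b=R_b$, and $w_b(i,j)$ is any recruit $v$ with $(i,j)\in K(v)$. The contents of the parcels for $v$ are divided evenly among the $\sigma_b(v)$ slots with endpoint $v$ and travel along these walks, each word carrying the identifier of $v$.

In the \emph{second call}, $A$ is the set of nodes that were stuck in the first call, with their second tables. For $b\in A$ we set $U_b=\{a\in R_b\cap A: b\in R_a\}$. Node $b$ learns this set at Step~1, since it consists of the members of $R_b$ from which $b$ receives a list. For $b\notin A$ we set $U_b=\emptyset$. Figure~\ref{fig:six} gives the schedule of the whole algorithm.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{description}
\item[Round 1.] Each node $v$ sends its degree, its four colors, $\lambda(v)$ and $K(v)$ to its neighbors. If $v$ is small, it also sends $\Nb(v)$.
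\item[Round 2.] Step 1 of the first call. Large nodes send their lists. Afterwards each node runs the loop of the first call, and builds its second table if it is stuck.
\item[Round 3.] Step 2 of the first call and Step 1 of the second call.
\item[Round 4.] Step 3 of the first call and Step 2 of the second call.
\item[Rounds 5 and 6.] Step 3 of the second call, along the slots.
\end{description}
\end{minipage}}
\caption{The six-round algorithm $\Aa_2$.}\label{fig:six}
\end{figure}

\begin{lemma}\label{lem:second}
With high probability, the following statements hold.
\begin{itemize}
\item[(a)] Every second table can be filled.
\item[(b)] The parcels of the second call put $O(q\log^2 n)$ words on each link in each of their two rounds.
\item[(c)] No node is stuck in the second call.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:p} and Fact~\ref{fact:chernoff}, a stuck node has at least $q^2/80$ recruits. They are chosen independently of the lists $K(v)$. A fixed cell is thus missing from all their lists with probability at most $(1-q^{-2})^{Lq^2/80}\le e^{-L/80}$.

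(b) A recruit $v$ of $b$ occupies at most $L$ cells. By Lemma~\ref{lem:size}, node $b$ sends it $O(L|R_b|\log n/q)$ words in all. Each slot of $b$ with endpoint $v$ therefore carries $O(L\log n/p_b(v))$ words. For a candidate $v$ of $b$, let $X_{b,v}=1/p_b(v)$ if $b$ recruits $v$, and $X_{b,v}=0$ otherwise. Once the slots are fixed, these variables are independent and have mean one, and by~\eqref{eq:p} they are at most $40q/L$. By Lemma~\ref{lem:slots}(c), the load on a directed edge in either round is $O(L\log n)$ times a sum of at most $6q$ different variables $X_{b,v}$. By Fact~\ref{fact:chernoff} with $\mu=6q$, this sum reaches $12q$ with probability at most $e^{-L/20}$.

(c) Fix a node $b$ and a cell. The expected number of nodes $v$ within distance three of $b$ that have this cell in $K(v)$ is at most $NL/q^2\le q$. With high probability there are at most $2q$ of them. All workers of the neighbors of $b$ lie within distance three of $b$. Hence for every nonempty $U\subseteq U_b$ and every $j$ there are at most $2q$ different $j$-classes, and those that are not heavy contain at most $2q\cdot|U|/(8q)=|U|/4$ nodes. Summing over $j$, there are at most $q|U|/4$ pairs $(a,j)$ such that the $j$-class of $a$ is not heavy. Since $U\subseteq A$, every node of $U$ that is not good accounts for more than $q/2$ such pairs. So at least half of the nodes of $U$ are good.
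\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
The messages of Rounds 1 and 2 have $O(qL)$ words. With high probability, those of Rounds 3 and 4 have $O(q\log n)$ words by Lemma~\ref{lem:size}, and those of Rounds 5 and 6 have $O(q\log^2n)$ words by Lemma~\ref{lem:second}. With bandwidth $O(q\log^3 n)=O(N^{1/3}\log^4 n)$, nothing is omitted with high probability.

A triangle with a small node is known to its other nodes after Round~1. Consider a triangle without small nodes. Fix all random choices except $\gamma_1$ and $\gamma_2$, in such a way that the high-probability statements that do not involve these two colorings hold. This determines the tables and the sets $U$ of both calls. Lemma~\ref{lem:catch} applies to the first call with any of the three nodes in the role of $b$. If its second alternative holds for one of them, the triangle is output with probability at least $1/2$, provided that nothing is omitted.

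Otherwise all three nodes are stuck, and the final set of each contains the other two. The hypotheses of Lemma~\ref{lem:catch} then hold for the second call. By Lemma~\ref{lem:second}(c), its second alternative applies, and again the probability is at least $1/2$. Subtracting the probability that some high-probability statement fails leaves at least $1/3$. Finally, the workers of a node are within distance two of it.
\end{proof}

Two variants are immediate. With shared randomness, the colors, labels and lists $K(v)$ can be computed from the identifiers. The rest of Round~1 can then be merged into Round~2, so five rounds suffice. Also, with three more rounds every node can learn, with high probability, whether it lies in a triangle: each node marks the received edges that belong to a triangle it has output, the marks retrace the routes of the edges, and the nodes so informed tell their neighbors in the triangle.

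%==============================================
\section{Lower Bounds}\label{sec:LB}
%==============================================
We now show that a constant number of rounds does not help on networks that look like trees around the triangle.

\begin{theorem}\label{th:LB}
Let $r\ge 1$, $d\ge 3$ and $n\ge\max\{40,3d^r\}$. Let $\Aa$ be an $r$-round algorithm with bandwidth $B\ge1$, possibly using shared randomness. Suppose that $\Aa$ solves triangle detection with error probability at most $1/5$ on all connected $n$-node networks of maximum degree at most $d$ with identifiers from $[n^3]$. Then
\[
rB+\log n=\Omega\big(d/729^{\,r}\big).
\]
In particular, for constant $r$, triangle detection on general $n$-node networks with such identifiers requires bandwidth $\Omega(n^{1/r})$.
\end{theorem}

We fix the shared random string until the last step of the proof. Each node independently receives its \emph{private data}: a uniform identifier from $[n^3]$, its random bits, and a uniformly random numbering of its incident edges. Identifiers may repeat, so we extend $\Aa$ arbitrarily, within the bandwidth, to situations that cannot arise in a legal run. We model the initial knowledge by a round $0$ in which each node sends its identifier to its neighbors.

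A \emph{port} is one end of an edge. Its \emph{transcript} is the sequence $x=(x_t^+,x_t^-)_{t=0}^r$, where $x_t^+$ is the message sent and $x_t^-$ is the message received in round $t$. We write $x_{<t}$ for the part before round $t$, and $\bar x$ for $x$ with the two directions exchanged. There are at most $e^{\eta}$ transcripts, where $\eta=6\ln n+2r(B+1)$. Put
\[
\varepsilon=\sqrt{\frac{\eta}{2(d-1)}} .
\]

A \emph{branch} is a rooted tree in which every node at depth less than $r$ has $d-1$ children, no node has more, and the root has one additional open port. A \emph{gadget} is defined in the same way, except that the root has $d-2$ children and two open ports. Both exist with any number of nodes that is at least $d^r$, since a path can be attached to a leaf. The messages that the root sends in rounds $0,\dots,r$ are determined by what it receives on the open ports, the private data at depth less than $r$, and the identifiers at depth $r$. So all branches behave alike at their open port, and all gadgets behave alike at theirs. Note that a gadget with a branch attached to one port is a branch.

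For a transcript $x$, or an initial part of one, let $\kappa(x)$ be the probability that a branch answers with $x^-$ when it is fed $x^+$. The answer in round $t$ depends only on what was fed before round $t$. Hence
\[
\kappa(x)=\prod_t\kappa(x_t^-\mid x_{<t})
\]
for conditional distributions $\kappa(\cdot\mid x_{<t})$, which we choose arbitrarily when $\kappa(x_{<t})=0$. A \emph{simulator} at a port draws the incoming message of round $t$ from $\kappa(\cdot\mid x_{<t})$, where $x_{<t}$ is the transcript of the port so far. A simulator that runs from round $0$ is equivalent to a branch. Let $F(x,y)$ be the probability that a gadget sends $x^+$ and $y^+$ on its open ports when it is fed $x^-$ and $y^-$. This function is symmetric because edge numberings are uniform.

We use two standard facts. The first follows by induction on the rounds, and for the second see~\cite{CT06}. Entropy and mutual information are measured in nats, and $\TV(P,P')=\sum_\omega(P(\omega)-P'(\omega))_+$ is the statistical distance.

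\begin{fact}[Product rule]\label{fact:product}
Suppose that parties with independent randomness are wired together. A consistent family of transcripts occurs if and only if each party produces its outgoing messages in this family when fed its incoming ones. The probability of the family is thus the product of the probabilities of these events. Given the family, the randomness of each party is distributed as it is given its own event.
\end{fact}

\begin{fact}[Pinsker's inequality]\label{fact:pinsker}
Let $P$ be the law of $(X,C,M)$, and let $P'$ be the law obtained by resampling $M$ given only $C$. Then $\TV(P,P')\le\sqrt{I(X;M\mid C)/2}$.
\end{fact}

If both ports of a gadget are attached to branches, their transcripts $(X,Y)$ have the law
\[
Q(x,y)=F(x,y)\,\kappa(x)\,\kappa(y).
\]
We will show that the law is close to $Q$ also when the ports lead into a triangle. For $0\le t\le r$, a transcript $z$ of the rounds before $t$, and messages $m,m'$, define
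\[
F_t(x,z,m,m')=\sum_{y} F(x,y)\prod_{s>t}\kappa(y_s^-\mid y_{<s}),
\qquad
\bar F_t(x,z,m)=\sum_{m'}\kappa(m'\mid z)\,F_t(x,z,m,m'),
\]
where the first sum ranges over the transcripts $y$ with $(y_{<t},y_t^+,y_t^-)=(z,m,m')$. Define also
\begin{align*}
Q_t(x,z,m,m')&=\kappa(x)\,\kappa(z)\,\kappa(m'\mid z)\,F_t(x,z,m,m'),\\
\bar Q_t(x,z,m,m')&=\kappa(x)\,\kappa(z)\,\kappa(m'\mid z)\,\bar F_t(x,z,m).
\end{align*}
Then $Q_t$ is the law of $(X,Y_{<t},Y_t^+,Y_t^-)$ under $Q$, and $\bar Q_t$ is the law obtained by replacing the last entry with a fresh sample from $\kappa(\cdot\mid Y_{<t})$.

The next lemma says that in a tree, the entire transcript of one port reveals little about a message that arrives at another. It is the special case of~\cite[Lemma~3.4]{DW26} with one sampled edge, and we include the short proof.

\begin{lemma}\label{lem:info}
For every $t\in\{0,\dots,r\}$ we have $\TV(Q_t,\bar Q_t)\le\varepsilon$.
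\end{lemma}
\begin{proof}
Consider a node attached to $d$ branches, with transcripts $X,Y^1,\dots,Y^{d-1}$ at its ports. This node together with any $d-2$ of the branches is a gadget, so each pair $(X,Y^k)$ has law $Q$. Let $C_k$ consist of $Y^k_{<t}$ and the message sent on that port in round $t$, and let $M_k$ be the message received there in round $t$. Let $C$ consist of all $d$ transcripts before round $t$ and all $d$ messages sent in round $t$. By Fact~\ref{fact:product}, given $C$ the messages $M_k$ are independent, with laws $\kappa(\cdot\mid Y^k_{<t})$. Therefore
\begin{align*}
\eta\;\ge\; I(X;M_1,\dots,M_{d-1}\mid C)
&=\sum_{k}H(M_k\mid C_k)-H(M_1,\dots,M_{d-1}\mid X,C)\\
&\ge\sum_{k}\big(H(M_k\mid C_k)-H(M_k\mid X,C_k)\big)\;=\;(d-1)\,I(X;M_1\mid C_1).
\end{align*}
Resampling $M_1$ given $C_1$ turns $Q_t$ into $\bar Q_t$, so the claim follows from Fact~\ref{fact:pinsker}.
\end{proof}

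Now join three gadgets with roots $a,b,c$ into a triangle. For $\tau=(\tau_{ab},\tau_{bc},\tau_{ca})\in\{0,\dots,r+1\}^3$ we define the \emph{hybrid} $\tau$ as follows. On a triangle edge $e$, the messages of the rounds before $\tau_e$ are delivered. From round $\tau_e$ on the edge is cut, and each of its two ports is answered by its own simulator, which continues from the transcript so far. The real execution is the hybrid $(r+1,r+1,r+1)$.

Let $X_{uv}$ be the transcript at the port of $u$ towards $v$. The \emph{extended view} of $a$ is
\[
E_a=(X_{ab},X_{ac},X_{ba},X_{ca}).
\]
It includes what happens at the far ends of the two edges of $a$ after they are cut. Let $\tau^a$ be obtained from $\tau$ by setting $\tau_{bc}=0$, and let $\delta_a(\tau)$ be the statistical distance between the laws of $E_a$ in the hybrids $\tau$ and $\tau^a$. We use the same notation for $b$ and $c$.

\begin{lemma}\label{lem:open}
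In a hybrid with $\tau_{ca}=0$, the pair $(X_{ba},X_{bc})$ has law $Q$. If moreover $t=\tau_{bc}\le r$, then $\big(X_{ba},(X_{bc})_{<t},(X_{bc})_t^+,(X_{cb})_t^+\big)$ has law $\bar Q_t$.
\end{lemma}
\begin{proof}
The gadgets of $a$ and $c$ each have a simulator on one port from round $0$ on. At their other ports they therefore behave as two independent branches. So both ports of $b$ are answered according to $\kappa$ in every round, before and after their edges are cut, and their transcripts have law $Q$. The message $(X_{cb})_t^+$ is drawn from $\kappa(\cdot\mid (X_{bc})_{<t})$. Neither this message nor any later message of $c$ is delivered. Given $(X_{bc})_{<t}$, it is thus independent of $(X_{ba},X_{bc})$.
\end{proof}

The following lemma is the main step. It shows that keeping the edge $bc$ for one more round is hardly visible at $a$, provided that $b$ and $c$ do not notice the edges opposite to them. Because the right-hand side refers only to the smaller hybrid, the three mutually dependent bounds can be proved together by induction.

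\begin{lemma}\label{lem:step}
Let $\tau_{bc}\le r$, and let $\tau'$ be obtained from $\tau$ by increasing $\tau_{bc}$ by one. Then
\[
\delta_a(\tau')\le\delta_a(\tau)+\delta_b(\tau)+\delta_c(\tau)+2\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $t=\tau_{bc}$. Let $P$ and $P'$ be the laws of
\[
\big(E_a,\ (X_{bc})_{<t},\ (X_{bc})^+_t,\ (X_{cb})^+_t\big)
\]
in the hybrids $\tau$ and $\tau'$. Since $(\tau')^a=\tau^a$, the triangle inequality gives $\delta_a(\tau')\le\delta_a(\tau)+\TV(P,P')$.

Consider an outcome $\omega=\big((x_{ab},x_{ac},x_{ba},x_{ca}),z,m,m'\big)$. We apply Fact~\ref{fact:product} and sum over the parts of $X_{bc}$ and $X_{cb}$ that $\omega$ leaves unspecified. In round $t$ of $\tau'$, node $b$ receives $m'$ and node $c$ receives $m$. In round $t$ of $\tau$ they receive messages from their simulators. Hence
\begin{align*}
P'(\omega)&=W\cdot F_t(x_{ba},z,m,m')\cdot F_t(x_{ca},\bar z,m',m),\\
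P(\omega)&=W\cdot \bar F_t(x_{ba},z,m)\cdot \bar F_t(x_{ca},\bar z,m').
\end{align*}
Here $W$ is the product of $F(x_{ab},x_{ac})$, the factors of the simulators on the edges $ab$ and $ca$, and the indicator that the transcripts on these two edges match before the cuts. It is the same in both hybrids.

Define $\psi(x,z,m,m')=\big(1-F_t(x,z,m,m')/\bar F_t(x,z,m)\big)_+$, with $\psi=0$ where $\bar F_t=0$. Since $(1-\alpha\beta)_+\le(1-\alpha)_++(1-\beta)_+$ for all $\alpha,\beta\ge0$, we obtain
\begin{equation}\label{eq:split}
\TV(P,P')\le \Ex_P\big[\psi(x_{ba},z,m,m')\big]+\Ex_P\big[\psi(x_{ca},\bar z,m',m)\big].
\end{equation}
The first term is the expectation, in the hybrid $\tau$, of a function of $(X_{ba},X_{bc},X_{cb})$ with values in $[0,1]$. These three transcripts are part of $E_b$. So the term changes by at most $\delta_b(\tau)$ when we pass to the hybrid $\tau^b$. In that hybrid the argument of $\psi$ has law $\bar Q_t$, by Lemma~\ref{lem:open}, and the expectation becomes
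\[
\sum\bar Q_t\,\psi=\sum(\bar Q_t-Q_t)_+=\TV(\bar Q_t,Q_t)\le\varepsilon
\]
by Lemma~\ref{lem:info}. The first term of~\eqref{eq:split} is therefore at most $\delta_b(\tau)+\varepsilon$. By symmetry, the second is at most $\delta_c(\tau)+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LB}]
Write $|\tau|=\tau_{ab}+\tau_{bc}+\tau_{ca}$. We show by induction on $|\tau|$ that $\delta_a(\tau)$, $\delta_b(\tau)$ and $\delta_c(\tau)$ are all at most $(3^{|\tau|}-1)\varepsilon$. By symmetry it suffices to consider $\delta_a$. If $\tau_{bc}=0$, then $\delta_a(\tau)=0$. Otherwise Lemma~\ref{lem:step} and the induction hypothesis give
\[
\delta_a(\tau)\le 3(3^{|\tau|-1}-1)\varepsilon+2\varepsilon=(3^{|\tau|}-1)\varepsilon .
\]
The real execution has $|\tau|=3(r+1)$. By Lemma~\ref{lem:open}, the two transcripts at each root of the triangle are thus within statistical distance $\delta=27^{r+1}\varepsilon$ of $Q$.

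Let $G$ consist of three gadgets whose roots form a triangle, each with at least $d^r$ nodes and with $n$ nodes in total. For each root $u$, let $G_u$ be the $n$-node tree obtained from the gadget of $u$ by attaching two branches, of the same sizes as the other two gadgets. All four graphs are connected and have maximum degree $d$. In $G_u$ the transcripts at the two ports of $u$ have law $Q$.

The answers of the nodes in the gadget of $u$ are determined by these two transcripts and the private data in the gadget. By Fact~\ref{fact:product}, the conditional law of the data given the transcripts is the same in $G$ and in $G_u$. So the probability that some node of this gadget answers yes differs by at most $\delta$ between $G$ and $G_u$. This holds for each shared random string, and hence also on average over it.

The identifiers are distinct except with probability at most $1/n$. Some node therefore answers yes with probability at most $1/5+1/n$ in each tree $G_u$, and with probability at least $4/5-1/n$ in $G$. A union bound over the three gadgets gives
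\[
\frac45-\frac1n\le 3\Big(\frac15+\frac1n+\delta\Big),
\]
so $\delta\ge 1/30$ because $n\ge 40$. By the definitions of $\delta$ and $\varepsilon$,
\[
6\ln n+2r(B+1)=\eta\ge\frac{d-1}{450\cdot 729^{\,r+1}},
\]
which is the stated bound. For constant $r$, take $d=\lfloor(n/3)^{1/r}\rfloor$ to obtain $B=\Omega(n^{1/r})$.
\end{proof}

\end{document}
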